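# Proportion of Nonzero Normal Means: A Short Proof of Uniform Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin (2008) introduced Fourier estimators of the proportion of nonzero means among $n$ independent normal observations, and proved that they are uniformly consistent. His proof rests on a maximal inequality for the empirical characteristic function over a growing interval of frequencies.

We show that this inequality is not needed. The estimator is an average of bounded independent variables, and a one-line bound on their size already gives the theorem at full strength. The proof covers every admissible weight function and the boundary level of sparsity. It also removes the $\ell^1$ condition on the means and gives explicit constants for every $n$.

A second short argument treats the estimator that maximizes over the frequency. It bounds the supremum of the error by a single integral, so no grid of frequencies is required.

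**Keywords:** Characteristic function, Normal means, Phase function, Sparsity, Uniform consistency.

## 1 Introduction

Suppose we observe
$$X_j=\mu_j+z_j,\qquad j=1,\dots,n, \tag{1.1}$$
where the $z_j$ are independent standard normal variables and $\mu\in\mathbb R^n$ is unknown. The quantity to be estimated is
$$\epsilon_n=\epsilon_n(\mu)=\frac1n\,\#\{j:\mu_j\ne0\}.$$
In multiple testing this is the fraction of false null hypotheses. For $\mu\neq0$, write $\mu_*=\min\{|\mu_j|:\mu_j\ne0\}$.

### 1.1 Jin's estimator and its consistency

Following Jin (2008), call a probability density $\omega$ on $(-1,1)$ *eligible* if it is even, bounded and continuous. Fix such a density and put
$$\kappa(y;t)=\int_{-1}^1\omega(\xi)\,e^{t^2\xi^2/2}\cos(t\xi y)\,d\xi,\qquad \hat\omega(v)=\int_{-1}^1\omega(\xi)\cos(v\xi)\,d\xi .$$
The *empirical phase function* and the *phase function* are
$$\varphi_n(t)=1-\frac1n\sum_{j=1}^n\kappa(X_j;t),\qquad \varphi(t)=1-\frac1n\sum_{j=1}^n\hat\omega(t\mu_j).$$
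For $0<\gamma\le1/2$, the estimator is $\varphi_n(t_n)$ with $t_n=\sqrt{2\gamma\log n}$. For $n\ge3$ and $r>0$, define
$$\Theta_n(\gamma)=\Big\{\mu:\ \epsilon_n(\mu)\ge n^{\gamma-1/2},\ \ \mu_*\ge\frac{\log\log n}{\sqrt{2\log n}}\Big\},$$
$$\Theta_n(\gamma,r)=\Big\{\mu\in\Theta_n(\gamma):\ \frac1n\sum_j|\mu_j|\le r\Big\}.$$

The main theorem of Jin's paper is the following. We cite his results by their numbers in the manuscript of September 3, 2007.

**Theorem 1.1** (Jin, 2008, Theorem 2.4). *Fix $0<\gamma\le1/2$, $r>0$ and an eligible $\omega$. There are constants $a,C>0$ and a sequence $\eta_n\to0$ such that*
$$\sup_{\mu\in\Theta_n(\gamma,r)}P_\mu\Big(\Big|\frac{\varphi_n(t_n)}{\epsilon_n(\mu)}-1\Big|>\eta_n\Big)\le Cn^{-a}.$$

As in Jin's proof, the exceptional event depends on $\mu$, while the error bound and the probability bound do not. Section 3.1 shows that the theorem has to be read in this way.

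### 1.2 Ideas

The difference $\varphi_n(t)-\varphi(t)$ involves a sum over observations and an integral over frequencies. The original proof takes the sum first. This produces a stochastic process indexed by the frequency, whose maximum must then be controlled.

If we take the integral first, we have an average of $n$ independent variables $\kappa(X_j;t)$. Since $\xi^2\le\xi$ on $[0,1]$, each is $O(e^{t^2/2}/t^2)$. At $t=t_n$ the average therefore fluctuates on the scale $n^{\gamma-1/2}/\log n$. An exceptional probability of order $n^{-a}$ costs a factor of order $\sqrt{\log n}$, and the result is still $o(\epsilon_n)$.

### 1.3 Content of this paper

Section 2 states a finite-sample version of Theorem 1.1, treats the maximized estimator, and reviews earlier proofs. Section 3 discusses the meaning of uniformity and the sharpness of the bound. Section 4 gives the proofs. The whole proof of Theorem 1.1 is in Section 4.1 and uses nothing from the later subsections.

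## 2 Main results

The weight function enters our bounds through
$$A=\sup_{|\xi|<1}\omega(\xi),\qquad M(t)=\frac{4A\,e^{t^2/2}}{t^2},\qquad \rho(v)=\sup_{|y|\ge v}|\hat\omega(y)|.$$
The Riemann–Lebesgue lemma says that the Fourier transform of an integrable function vanishes at infinity. Hence $\rho(v)\to0$ as $v\to\infty$.

### 2.1 Uniform consistency

The following theorem is proved in Section 4.1.

**Theorem 2.1.** *Let $\omega$ be eligible. For all $n\ge1$, $\mu\ne0$ and $t,x>0$, with probability at least $1-2e^{-x^2/2}$,*
$$\Big|\frac{\varphi_n(t)}{\epsilon_n}-1\Big|\le\rho(t\mu_*)+\frac{2xM(t)}{\sqrt n\,\epsilon_n}. \tag{2.1}$$
*In particular, for all $0<\gamma\le1/2$, $a>0$ and $n\ge3$,*
$$\sup_{\mu\in\Theta_n(\gamma)}P_\mu\Big(\Big|\frac{\varphi_n(t_n)}{\epsilon_n}-1\Big|>\rho(\sqrt\gamma\,\log\log n)+\frac{4A\sqrt{2a}}{\gamma\sqrt{\log n}}\Big)\le2n^{-a}. \tag{2.2}$$

The threshold in (2.2) tends to $0$, and $\Theta_n(\gamma,r)\subset\Theta_n(\gamma)$, so Theorem 1.1 follows. The radius $r$ plays no role and the exponent $a$ is arbitrary. Taking $a=2$, the Borel–Cantelli lemma gives almost sure convergence along every deterministic sequence $\mu^{(n)}\in\Theta_n(\gamma)$.

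### 2.2 The oracle equivalence and the maximized estimator

Three companion results in Jin's paper involve a supremum over $t$. We do not need them for Theorem 2.1, but they too have short proofs.

An eligible $\omega$ is called *good* if $\omega(\xi)=g(1-\xi)$ on $(0,1)$, where $g$ is convex and satisfies $g(y)+g(y')\le g(y+y')$ for all $y,y'>0$ with $y+y'<1$. The triangle density $1-|\xi|$ is an example.

**Theorem 2.2** (Jin, 2008, Theorem 2.2). *For all $n$, $\mu$ and eligible $\omega$, we have $\epsilon_n=\inf_{s\ge0}\sup_{|t|>s}\varphi(t)$. If $\omega$ is good, then $\epsilon_n=\sup_t\varphi(t)$.*

The second identity suggests maximizing $\varphi_n$, which requires a deviation bound for all frequencies at once. Compared with (2.1), this costs only a factor of $3$.

**Theorem 2.3.** *Let $\omega$ be eligible. For all $n\ge1$, $\mu\in\mathbb R^n$ and $T,x>0$,*
$$P_\mu\Big(\sup_{0\le t\le T}|\varphi_n(t)-\varphi(t)|>\frac{6xM(T)}{\sqrt n}\Big)\le2e^{-x^2/2}.$$

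With $T=t_n$ and $x=\sqrt{2a\log n}$, the threshold is a constant multiple of $n^{\gamma-1/2}/\sqrt{\log n}$ and the probability is at most $2n^{-a}$. This gives Theorem 2.3 of Jin (2008), with his $\ell^1$ ball replaced by all of $\mathbb R^n$. His Corollary 2.1 extends in the same way.

**Corollary 2.1.** *If $\omega$ is good, then (2.2) holds with $\varphi_n(t_n)$ replaced by $\sup_{0\le t\le t_n}\varphi_n(t)$ and $4A$ replaced by $12A$.*

### 2.3 Earlier work on the consistency of the estimator

Jin (2008) deduces Theorem 1.1 from his Theorem 2.3, and that theorem from his Lemma 8.2. The lemma bounds the real part of the centered empirical characteristic function uniformly over $[0,\log n]$. Its proof is deferred to a technical report, and it is where the $\ell^1$ condition enters. The usual proof of such a bound needs a grid of frequencies, an exponential inequality at each grid point, a union bound, and control of a random derivative between grid points. Our proof keeps Jin's treatment of the bias and replaces all of this by one exponential bound. Jin and Cai (2007) prove a heteroscedastic version for the triangle density, also under a moment condition.

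Chen (2014) gives a second-moment proof that allows dependence and needs no $\ell^1$ condition. For independent data it requires $\gamma<1/2$ and $\epsilon_n n^{\eta-\gamma}\to\infty$ for some $\eta<1/2$. It therefore does not reach the boundary $\epsilon_n=n^{\gamma-1/2}$.

The closest precedents are Carpentier and Verzelen (2019) and Chen (2019). Carpentier and Verzelen use the triangle density at a single frequency. The deviation allowed in equation (17) of their arXiv version is, in our notation, $2xe^{t^2/2}/(t\sqrt n)$ at level $2e^{-x^2/2}$. At the boundary of $\Theta_n(\gamma)$ and level $2n^{-a}$, this is a relative error of $2\sqrt{a/\gamma}$, which does not tend to $0$. The second power of $t$ in the denominator of $M(t)$ removes this obstacle.

Chen (2019) extends Jin's construction to other families of distributions. As we recall that paper (we have not rechecked it), it records a Hoeffding-type bound at a fixed frequency, but obtains its uniform consistency classes for location families through a frequency grid and a moment condition.

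Accordingly, we claim no novelty for the use of concentration at a fixed frequency, and the exponential bound in Section 4.1 is the classical argument of Hoeffding (1963). Our contribution is to show that this step alone proves Jin's theorem in full, and that the grid can be avoided in Theorem 2.3 as well. The positivity argument in Section 4.2 is the classical one behind the criterion of Pólya (1949). The uses of symmetrization and Jensen's inequality in Section 4.3 are standard.

## 3 Discussion

### 3.1 The meaning of uniformity

Jin's statement writes the supremum over $\mu$ next to the estimation error, whereas his Lemma 8.2 bounds a probability for each fixed $\mu$. One might ask whether a single event in the noise $z$ can serve for all $\mu$ simultaneously. The next result, proved in Section 4.5, shows that it cannot.

**Proposition 3.1.** *Let $\omega\equiv1/2$, $0<\gamma\le1/2$ and $r>0$. For all large $n$ there is a vector $\mu=\mu(z)\in\Theta_n(\gamma,r)$, depending on the noise, such that $\epsilon_n(\mu)=1$ and the estimator computed from $\mu(z)+z$ tends to $-\infty$ in probability.*

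### 3.2 Concluding remarks

Bounding $\kappa$ by its maximum may look wasteful, but in general it loses only a constant. For $z\sim N(0,1)$ we have $E[\cos(sz)\cos(s'z)]=e^{-(s^2+s'^2)/2}\cosh(ss')$. So for $\omega\equiv1/2$, as $t\to\infty$,
$$\operatorname{Var}\kappa(z;t)=\int_0^1\!\!\int_0^1\cosh(t^2\xi\xi')\,d\xi\,d\xi'-1=\frac1{t^2}\int_0^{t^2}\frac{\sinh y}{y}\,dy-1\sim\frac{M(t)^2}{8}.$$
For this density, the standard deviation of a null summand has the same order as its maximum.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

*The mean.* Since $E\cos(sX_j)=e^{-s^2/2}\cos(s\mu_j)$, we have $E\kappa(X_j;t)=\hat\omega(t\mu_j)$, and so $E\varphi_n(t)=\varphi(t)$. Since $\hat\omega(0)=1$,
$$\epsilon_n-\varphi(t)=\frac1n\sum_{j:\,\mu_j\ne0}\hat\omega(t\mu_j),\qquad\text{and hence}\qquad|\varphi(t)-\epsilon_n|\le\epsilon_n\,\rho(t\mu_*). \tag{4.1}$$

*The fluctuation.* Since $\xi^2\le\xi$ on $[0,1]$, for every $y$,
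$$|\kappa(y;t)|\le2A\int_0^1e^{t^2\xi/2}\,d\xi\le M(t).$$
The variables $V_j=[\kappa(X_j;t)-E\kappa(X_j;t)]/(2M(t))$ are therefore independent, centered, and lie in $[-1,1]$. On that interval convexity gives $e^{\lambda v}\le\cosh\lambda+v\sinh\lambda$, so $Ee^{\lambda V_j}\le\cosh\lambda\le e^{\lambda^2/2}$ for all real $\lambda$. Markov's inequality for $e^{\lambda\sum_jV_j}$, with $\lambda=\pm x/\sqrt n$, now gives
$$P\Big(|\varphi_n(t)-\varphi(t)|>\frac{2xM(t)}{\sqrt n}\Big)=P\Big(\Big|\sum_jV_j\Big|>x\sqrt n\Big)\le2e^{-x^2/2}. \tag{4.2}$$

Together, (4.1) and (4.2) prove (2.1). For $\mu\in\Theta_n(\gamma)$ we have
$$t_n\mu_*\ge\sqrt\gamma\,\log\log n,\qquad \sqrt n\,\epsilon_n\ge n^\gamma,\qquad M(t_n)=\frac{2An^\gamma}{\gamma\log n}.$$
Taking $t=t_n$ and $x=\sqrt{2a\log n}$ in (2.1) gives (2.2). $\square$

### 4.2 Proof of Theorem 2.2

If $\mu=0$, then $\varphi\equiv0$ and both claims hold. Otherwise, $\varphi$ is even and (4.1) shows that $\varphi(t)\to\epsilon_n$ as $|t|\to\infty$. This is the first claim. For the second, by (4.1) it suffices to show that $\hat\omega\ge0$.

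Let $\omega$ be good. The function $g$ is nonnegative and super-additive, hence nondecreasing. The inequality $2g(0+)\le g(0+)$ forces $g(0+)=0$. Thus $\omega$, extended by zero, is convex on $(0,\infty)$.

Fix $v>0$ and set $f_k(y)=\omega((2\pi k+y)/v)$. Splitting each period of the cosine into quarters gives
$$\hat\omega(v)=\frac2v\sum_{k\ge0}\int_0^{\pi/2}\big[f_k(y)+f_k(2\pi-y)-f_k(\pi-y)-f_k(\pi+y)\big]\cos y\,dy,$$
where only finitely many terms are nonzero. The pairs $\{y,2\pi-y\}$ and $\{\pi-y,\pi+y\}$ have the same midpoint, and the first is farther apart. By convexity, every bracket is nonnegative. $\square$

### 4.3 Proof of Theorem 2.3

For $s>0$, let $m(s)=\min(1,s)$ and
$$Z(s)=\frac1{2\sqrt n\,m(s)}\sum_{j=1}^n\big[\cos(sX_j)-E\cos(sX_j)\big].$$
We need only a bound at one frequency at a time.

**Lemma 4.1.** *For all $s>0$ and real $\lambda$, $Ee^{\lambda Z(s)}\le e^{\lambda^2/2}$.*

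*Proof.* Let $Y=\cos(sX_j)$ and $Y'=\cos(sX_j')$, where $X_j'$ is an independent copy of $X_j$. Then $Y-Y'$ is symmetric, $|Y-Y'|\le\min(2,s|X_j-X_j'|)$, and $X_j-X_j'\sim N(0,2)$. By Jensen's inequality,
$$Ee^{\theta(Y-EY)}\le Ee^{\theta(Y-Y')}=E\cosh(\theta(Y-Y'))\le\min\{\cosh2\theta,\ e^{\theta^2s^2}\}\le e^{2\theta^2m(s)^2}.$$
Take $\theta=\lambda/(2\sqrt n\,m(s))$ and multiply over $j$. $\square$

We turn to the theorem. At $t=0$ the difference $\varphi_n-\varphi$ vanishes. For $0<t\le T$, the substitution $s=t\xi$ gives
$$\varphi(t)-\varphi_n(t)=\frac4{\sqrt n}\int_0^t\frac{\omega(s/t)}{t}\,e^{s^2/2}\,m(s)\,Z(s)\,ds .$$
On the range of integration $\omega(s/t)/t\le A/s$, and this bound does not involve $t$. Put
$$w(s)=e^{s^2/2}\min(1,1/s),\qquad I=\int_0^Tw(s)\,ds,\qquad W=\frac1I\int_0^T|Z(s)|\,w(s)\,ds .$$
Then, for every sample,
$$\sup_{0\le t\le T}|\varphi_n(t)-\varphi(t)|\le\frac{4AI}{\sqrt n}\,W. \tag{4.3}$$

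Since $W$ is an average of the $|Z(s)|$, Jensen's inequality and Lemma 4.1 give
$$E\cosh(xW)\le\frac1I\int_0^TE\cosh(xZ(s))\,w(s)\,ds\le e^{x^2/2}.$$
Hence $P(W>x)\le e^{x^2/2}/\cosh(x^2)\le2e^{-x^2/2}$.

By (4.3), it remains to check that $I\le6e^{T^2/2}/T^2$. For $T\le1$ this is clear, since $I\le e^{T^2/2}$. For $T\ge1$, write $v=T-s$. Then $T\min(1,1/s)\le1+v$ and $s^2\le T^2-Tv$, so
$$I\le\frac{e^{T^2/2}}{T}\int_0^\infty(1+v)e^{-Tv/2}\,dv=e^{T^2/2}\Big(\frac2{T^2}+\frac4{T^3}\Big)\le\frac{6e^{T^2/2}}{T^2}.\qquad\square$$

### 4.4 Proof of Corollary 2.1

By (4.1) and Theorem 2.2,
$$\epsilon_n\big(1-\rho(t_n\mu_*)\big)\le\varphi(t_n)\le\sup_{0\le t\le t_n}\varphi(t)\le\epsilon_n .$$
By Theorem 2.3, with probability at least $1-2e^{-x^2/2}$ the suprema of $\varphi_n$ and $\varphi$ over $[0,t_n]$ differ by at most $6xM(t_n)/\sqrt n$. Divide by $\epsilon_n$ and make the substitutions at the end of Section 4.1. $\square$

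### 4.5 Proof of Proposition 3.1

Write $t=t_n$ and $\delta=\log\log n/\sqrt{2\log n}$. Let $\mu_j$ be the point of $[\delta,\delta+2\pi/t)$ for which $t(\mu_j+z_j)\in2\pi\mathbb Z$. For large $n$ we have $\delta+2\pi/t\le\min(r,1)$, so $\mu\in\Theta_n(\gamma,r)$ and $\epsilon_n(\mu)=1$.

If $ty\in2\pi\mathbb Z$, then $\cos(t\xi y)=\cos(t(1-\xi)y)\ge1-t^2(1-\xi)^2y^2/2$. Therefore
$$\kappa(y;t)\ge\int_0^1\xi e^{t^2\xi^2/2}\,d\xi-\frac{t^2y^2}2\int_0^1(1-\xi)^2e^{t^2\xi/2}\,d\xi\ge\frac{e^{t^2/2}}{t^2}\Big(1-e^{-t^2/2}-\frac{8y^2}{t^2}\Big).$$
Apply this with $y=\mu_j+z_j$ and average over $j$. The average of $(\mu_j+z_j)^2$ is at most $2+2n^{-1}\sum_jz_j^2$, which is bounded in probability. Hence $1-\varphi_n(t)\ge(1-o_P(1))\,e^{t^2/2}/t^2$, and the right side tends to infinity. $\square$

## References

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126. arXiv:1703.00167.

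Chen, X. (2014). Consistent FDR estimation for adaptive multiple testing Normal means under principal correlation structure. arXiv:1410.4275.

Chen, X. (2019). Uniformly consistently estimating the proportion of false null hypotheses via Lebesgue–Stieltjes integral equations. *J. Multivariate Anal.* **173**, 724–744.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Statist. Soc. B* **70**, 461–493.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102**, 495–506. arXiv:math/0611108.

Pólya, G. (1949). Remarks on characteristic functions. *Proc. Berkeley Symp. Math. Statist. Probab.*, 115–123.
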